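# CRITICAL HÖLDER EXPONENTS OF THE CANONICAL-BARRIER CENTRAL PATH IN LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

The logarithmic central path of a linear program is analytic at the boundary point $\mu=0$. The logarithmic barrier is the canonical (Cheng–Yau) barrier of the orthant. We determine how much of this regularity survives on an arbitrary proper polyhedral cone equipped with its own canonical barrier. Under primal and dual strict feasibility, the path is $C^{1,\beta}$ up to $\mu=0$ for every $\beta<2/\sqrt3-1$. A program on a square pyramid shows that this threshold cannot be raised.

When the cone is the cone over the feasible polytope and the optimum is a unique, possibly degenerate, vertex $v$, we find the threshold for every instance. The path is analytic if the polytope is a pyramid with apex $v$. Otherwise it is $C^{2,\beta}$ for all $\beta$ below, and for no $\beta$ above, $\sqrt{2k/(k+1)}-1$. Here $k$ is the least dimension of a face that properly contains $v$ and is not such a pyramid.

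*AMS subject classification.* Primary: 90C05. Secondary: 90C51, 35J96, 53A15.

*Key words:* Linear programming, central path, canonical barrier, limiting behavior, Hölder regularity, Monge–Ampère equation.

## 1. Introduction

Let $K\subset\mathbb R^n$ be a proper polyhedral cone, that is, one that has interior points and contains no line. We study the linear programs

$$\text{(P)}\qquad \min\{\,c^Tx\mid Ax=b,\ x\in K\,\},$$

$$\text{(D)}\qquad \max\{\,b^Ty\mid A^Ty+s=c,\ s\in K^*\,\},$$

where $K^*$ is the dual cone and $A$ has full row rank. Our standing assumption is

$$\text{(AS)}\qquad \text{there are feasible points with } x\in\operatorname{int}K \text{ and } s\in\operatorname{int}K^*.$$

By a theorem of Cheng and Yau [6], exactly one smooth convex function $F=F_K$ on $\operatorname{int}K$ satisfies

$$\det F''=e^{2F},\tag{1}$$

tends to infinity at the boundary, and has a complete Hessian metric. Hildebrand [17] and Fox [9] proved that it is a self-concordant barrier with parameter $n$. It is called the *canonical barrier*. Its central path is

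$$x(\mu)=\operatorname{argmin}\{\,c^Tx+\mu F_K(x)\mid Ax=b\,\},\qquad\mu>0.\tag{2}$$

This path is analytic for $\mu>0$. We say that it is $C^{j,\beta}$, where $0<\beta\le1$, if it extends to a function of that Hölder class on $[0,1]$.

For $K=\mathbb R^n_+$ we have $F_K=-\sum\log x_i$, so (2) is the classical central path. Its first derivative has a limit at $\mu=0$ by Adler and Monteiro [1] and Witzgall et al. [24], and so do all its derivatives by Güler [13]. Halická [14], Wechs [23] and Stoer and Wechs [22] proved analyticity at $\mu=0$. Halická [15] then gave two short proofs, in which the vanishing variables are divided by $\mu$ and the implicit function theorem is applied.

Under strict complementarity, analyticity was extended to semidefinite programming by Halická [16] and to homogeneous cones by Chua [7]. Without strict complementarity, semidefinite paths become analytic in a root of $\mu$ (see [3, 19]). Badly behaved paths are known for specially constructed nonlinear convex programs [11].

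This paper shows how far these results extend from the orthant to other polyhedral cones. Strict complementarity holds automatically there, and the rescaling of [15, 22] still gives a non-singular Jacobian. The first derivative always has a limit: the path is $C^{1,\beta}$ for all $\beta<2/\sqrt3-1=0.1547\ldots$ The second derivative, however, can be unbounded. For the program

$$\min\{\,u_1+u_2\mid 0\le u_1,u_2\le z\le1\,\},$$

with $K$ the cone over its feasible set, the path is not $C^{1,\beta}$ for any $\beta>2/\sqrt3-1$ (Theorem 2).

When $K$ is the cone over the feasible polytope and the optimum is a unique vertex, the critical exponent can be read from the face lattice (Theorem 1). In that setting the path is $C^3$ only if the polytope is a pyramid with its apex at the optimum. Neither theorem decides what happens at the critical exponent itself.

The closest earlier work on equation (1) is that of Dumas and Wolf [8] on affine spheres over polygons. They compare a polygon with the triangles inscribed at its vertices. In dimension two, the decay rate behind our exponent is, up to normalization, the one they found for the Blaschke metric. Their method uses conformal coordinates on a surface. Boundary estimates in higher dimensions, such as those of Le [18], concern the leading behavior of the solution, whereas we need its first non-analytic correction. To our knowledge this correction had not been determined in higher dimensions, nor had the regularity of (2) been determined for general polyhedral cones.

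We use Calabi's curvature bound [5] and Agmon's weighted estimates [2]. The lower bounds come from an explicit supersolution of the linearized equation, constructed in Section 3.

## 2. Preliminaries

We write $X\lesssim Z$ if $X\le MZ$ for a constant $M$. The constant may depend on the data and on fixed exponents, orders of derivatives and compact sets, but not on $\mu$ or on the point considered. For a bounded quantity $\eta\ge 0$, the notation $X\lesssim\eta^{a-}$ means that $X\lesssim\eta^{a'}$ for every $0<a'<a$.

We take the following facts from [9, Corollary 1.1 and Theorems 1.3–1.5]. The function $F=F_K$ is self-concordant and satisfies $F(tx)=F(x)-n\log t$. The complete metric $\|h\|_x^2=F''(x)[h,h]$ has nonpositive Ricci curvature. Comparison and uniqueness give, for invertible linear $T$,

$$F_{K'}\le F_K\ \text{ if }K\subset K',\qquad F_{TK}(Tx)=F_K(x)-\log|\det T|,\qquad F_{K_1\times K_2}=F_{K_1}+F_{K_2}.\tag{3}$$

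As a smooth solution of an analytic elliptic equation, $F$ is real analytic.

From the theory of self-concordant barriers [20, Chapter 2] we use

$$F'(x)x=-n,\qquad F''(x)x=-F'(x),\qquad \|h\|_x\le-F'(x)h\quad(h\in K).\tag{4}$$

We also use that the unit ball of $\|\cdot\|_x$ about $x$ lies in $K$. If $K=\{g_j\ge0,\ j=1,\dots,J\}$ with nonzero linear forms $g_j$, then

$$\max_j\frac{|g_j(h)|}{g_j(x)}\le\|h\|_x\le n\max_j\frac{|g_j(h)|}{g_j(x)}.\tag{5}$$

The second inequality follows by applying (4) to $x\pm h$ when both lie in $K$. On the ellipsoid $D(x)=\{x':\|x'-x\|_x\le1/2\}$, the local norm and every form in $K^*$ stay within a factor 2 of their values at $x$.

Call a function *tame* if its derivatives of each positive order are bounded in the local norm. The barrier $F$ is tame, with bounds depending only on $n$ and the order. Indeed, in coordinates with $F''(x)=I$, the function $F-F(x)$ satisfies (1). Self-concordance bounds it in $C^3(D(x))$ and bounds its Hessian from below, and the interior Schauder estimates [10, Chapter 6] give the remaining bounds. By (5), canonical barriers of larger cones are tame on $K$, and so is $\log g$ for $0\ne g\in K^*$.

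We use the Gagliardo–Nirenberg inequalities [21] in the following form, called *interpolation* below. Suppose that the derivatives of $f$ of each order are bounded on a fixed ball, and that $f$ has $L^2$ norm $\lesssim\eta\lesssim1$ there. Then $f$ and each of its derivatives are $\lesssim\eta^{1-}$ on that ball. This applies in particular to $D(x)$ with the norm $\|\cdot\|_x$. We write $[f]_2$ for the largest local norm of $f$, $f'$ and $f''$ at a point.

The barrier depends continuously on the cone (compare Benoist and Hulin [4]). Suppose that the forms defining $K_t$ converge to nonzero forms defining a proper cone $K$. Fix $x^0\in\operatorname{int}K$ and $g\in\operatorname{int}K^*$, and let $Tx=x+\varepsilon g(x)x^0$. This map sends $K\setminus\{0\}$ into $\operatorname{int}K$. By compactness, eventually $TK\subset K_t$ and $TK_t\subset K$. Thus (3) and interpolation show that $F_{K_t}\to F_K$ locally uniformly, together with all derivatives.

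Let $\nabla$ and $\Delta$ denote the gradient and Laplacian of the Hessian metric, and let $r(x)$ be the distance from a base point $x^0$. Write the eigenvalues of the matrix $F''(x)$ as $e^{2\sigma_1}\ge\dots\ge e^{2\sigma_n}$, and put $\sigma=(\sigma_1,\dots,\sigma_n)$.

**Lemma 1.**

*(a) If $f$ is homogeneous of degree $0$, then $\Delta f=\operatorname{tr}((F'')^{-1}f'')$.*

*(b) The volume of $\{r\le R\}$ is at most $M(1+R)^J$, where $M=M(n,J)$.*

*(c) In the Euclidean norm, $|\sigma(x)-\sigma(x^0)|\le r(x)$.*

*Proof.* (a) The volume density is $e^F$. Differentiating (1) gives

$$\operatorname{tr}\big((F'')^{-1}\partial_iF''\big)=2\partial_iF.\tag{6}$$

The coordinate formula for the Laplacian, with (4) and (6), yields $\Delta f=\operatorname{tr}((F'')^{-1}f'')+f'(x)x$. The last term vanishes by homogeneity.

(b) By (5), each $\log g_j$ is 1-Lipschitz. Hence $(\log g_j)_j$ maps the ball into a cube of side $2R$. Cover this cube by cubes of side $1/(4n)$. By (5), the preimage of each small cube lies in some $D(x)$, and the volume of $D(x)$ is bounded in terms of $n$.

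(c) In coordinates with $F''(x)=I$, the Ricci curvature of a Hessian metric is

$$\operatorname{Ric}(h,h)=\tfrac14\sum_{i,j}F'''[h,e_i,e_j]^2-\tfrac14\sum_{i,j}F'''[h,h,e_i]\,F'''[e_i,e_j,e_j].$$

By (4) and (6), the second sum equals $-2F'''[h,h,x]=4\|h\|_x^2$. So $\operatorname{Ric}\le0$ says that

$$(F'')^{-1/2}(\partial_hF'')(F'')^{-1/2}$$

has Frobenius norm at most $2\|h\|_x$. Along a curve with velocity $h$, the derivatives of the $2\sigma_i$ are, almost everywhere, the diagonal entries of this matrix in a suitable eigenbasis of $F''$. Integration along the curve proves (c). □

The next lemma is an instance of Agmon's method [2].

**Lemma 2.** *Let $f$ be smooth on $\operatorname{int}K$, with $f$, $|\nabla f|$ and $\Delta f$ bounded. Suppose that $|2f-\Delta f|\le\eta e^{\theta r}$ for constants $\eta$ and $0\le\theta<\sqrt2$. Then the $L^2$ norm of $f$ on $\{r\le R\}$ is at most $M\eta$, where $M=M(n,J,\theta,R)$.*

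*Proof.* Fix $\theta<\theta'<\sqrt2$ and put $\phi=e^{-\theta'r}$. Completeness and Lemma 1(b) justify the integration by parts in

$$\int\phi^2f(2f-\Delta f)=\int|\nabla(\phi f)|^2+\int(2\phi^2-|\nabla\phi|^2)f^2\ge(2-\theta'^2)\int\phi^2f^2.$$

Therefore $(2-\theta'^2)\|\phi f\|_{L^2}\le\eta\|e^{(\theta-\theta')r}\|_{L^2}$. The last norm is bounded by Lemma 1(b). □

We also need an elementary fact about polyhedral cones. One defining form is fixed for each facet.

**Lemma 3.** *Let $C\subset\mathbb R^q$ be a proper polyhedral cone with facet forms $g_j$, and let $1\le k\le q$. For every $u\in\operatorname{int}C$ there are a sum $g$ of distinct facet forms and a subspace $L$ such that*

$$\dim(C\cap\ker g)<k\le\dim L,\qquad \max_j\frac{|g_j(h)|}{g_j(u)}\lesssim\frac{|h|}{g(u)}\quad(h\in L).$$

*Proof.* Number the forms so that $g_1(u)\le g_2(u)\le\cdots$. Let $i$ be the first index for which $\bigcap_{j\le i}\ker g_j$ has dimension less than $k$. Take $g=g_1+\dots+g_i$ and $L=\bigcap_{j<i}\ker g_j$. The forms with $j<i$ vanish on $L$, and the others satisfy $g_j(u)\ge g(u)/i$. □

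We now carry the "tilde" variables of [15, 22] over to $K$. By the Goldman–Tucker theorem [12], there are optimal $x^*$ and $s^*$ such that $x^*$ lies in the relative interior of the face $\Phi=K\cap(s^*)^\perp$. Choose linear coordinates $x=(z,u)\in\mathbb R^p\times\mathbb R^q$ in which $\Phi$ spans $\{u=0\}$.

The facets containing $\Phi$ define a proper cone $C\subset\mathbb R^q$, which is the projection of $K$. We have $s^*=(0,\bar c)$ with $\bar c\in\operatorname{int}C^*$. The other facet forms are $\lambda_j(z)+\ell_j(u)$ with $\lambda_j\ne0$. Put

$$K_\mu=\{(z,u)\mid u\in C,\ \lambda_j(z)+\mu\ell_j(u)\ge0\ \text{for all }j\},\qquad F_\mu=F_{K_\mu}.$$

Then $K_1=K$ and $K_0=\Phi\times C$. By (3),

$$F_\mu(z,u)=F(z,\mu u)+q\log\mu\quad(\mu>0),\qquad F_0=F_\Phi+F_C.\tag{7}$$

**Lemma 4.** *Let $1<\gamma<2$. Suppose that $F_\mu=F_0+\mu F_*+R_\mu$, where $F_*$ is smooth and $R_\mu$ and all its derivatives in $x$ are $O(\mu^\gamma)$, locally uniformly on $\operatorname{int}K_0$. Then $z(\mu)$ and $\tilde u(\mu)=u(\mu)/\mu$ are $C^{1,\gamma-1}$, and $u(\mu)$ is $C^{2,\gamma-1}$. If $F_\mu(x)$ is jointly analytic at $\mu=0$, the path is analytic there.*

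*Proof.* On the feasible set, $c^Tx-\bar c^Tu$ is constant. After row operations, $(z(\mu),\tilde u(\mu))$ minimizes $\bar c^T\tilde u+F_\mu(z,\tilde u)$ subject to

$$A_{11}z+\mu A_{12}\tilde u=\bar b,\qquad A_{22}\tilde u=0,$$

where $A_{11}$ and $A_{22}$ have full row rank. The second right-hand side is zero because $x^*$ is feasible, and that equation has been divided by $\mu$, as in [15].

At $\mu=0$ the problem separates. The $z$-problem minimizes $F_\Phi$ over the optimal set, which is bounded by (AS) and meets $\operatorname{int}\Phi$. The $\tilde u$-problem is strictly feasible by (AS) and has $\bar c\in\operatorname{int}C^*$. So both have minimizers. The Jacobian of the optimality conditions is non-singular there, since $F_0''$ is positive definite and the constraints have full rank. This proves the analytic assertion.

By (7), $(F_{t\mu}-F_0)(z,u)=(F_\mu-F_0)(z,tu)$. It follows that $F_*(z,tu)=tF_*(z,u)$ and $R_{t\mu}(z,u)=R_\mu(z,tu)$. Differentiating in $t$ gives

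$$\partial_\mu^i\partial_x^jR_\mu=O(\mu^{\gamma-i}).$$

Set $R_\mu=0$ for $\mu\le0$. The optimality conditions are then $C^1$, and the implicit function theorem shows that the tilde path is $C^1$ up to $0$. Differentiating the conditions twice and three times shows that its second and third derivatives are $O(\mu^{\gamma-2})$ and $O(\mu^{\gamma-3})$. Hence $u'''=3\tilde u''+\mu\tilde u'''=O(\mu^{\gamma-2})$. Finally, a function with derivative $O(\mu^{\gamma-2})$ is Hölder continuous with exponent $\gamma-1$. □

## 3. A unique optimal vertex

Let $P\subset\mathbb R^d$ be a polytope of dimension $d\ge1$ on which $c^Tu$ has a unique minimizer $v$. Translate $v$ to the origin. In this section $K$ is the cone over $\{1\}\times P$, the only equation in (P) is $z=1$, and $n=d+1$. Thus

$$K=\{(z,u)\mid u\in C,\ z+\ell(u)\ge0\},\qquad \ell=\min_j\ell_j,\tag{8}$$

where $C$ is the tangent cone of $P$ at $v$ and $c\in\operatorname{int}C^*$.

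The faces of $P$ through $v$ correspond to the faces $G$ of $C$. Such a face of positive dimension is a pyramid with apex $v$ exactly when $\ell$ is linear on $G$. If $P$ itself is not such a pyramid, define

$$k=\min\{\dim G\mid\ell\text{ is not linear on }G\},\qquad \gamma_k=\sqrt{\frac{2k}{k+1}}.$$

Then $2\le k\le d$ and $2/\sqrt3\le\gamma_k<\sqrt2$.

For any cone of the form (8), introduce the functions

$$E(z,u)=e^{F_C(u)-F(z,u)},\qquad Y=1-\partial_zE.$$

They are homogeneous of degrees 1 and 0, respectively. If $\ell$ is linear, (3) gives $E=z+\ell(u)$ and $Y=0$. In general, for every linear form $\ell^-$ with $\ell^-\le\ell$ on $C$, (3) gives

$$z+\ell^-(u)\le E(z,u)\le z+\ell(u).\tag{9}$$

**Lemma 5.** *The function $Y$ is tame and nonincreasing in $z$, and it satisfies $0\le Y<1$ and $\Delta Y\le2Y$. If $\ell$ is not linear on $C$, then $Y>0$ everywhere.*

*Proof.* Apply (4) to $e_0=(1,0)\in K$. We get $F_z<0$ and $\vartheta:=F_{zz}/F_z^2\in(0,1]$. Hence $E$ is increasing and convex in $z$. By (9), $E/z\to1$ as $z\to\infty$, so $0<E_z\le1$.

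Write $E_z=e^{-\psi}$, where

$$\psi=F-F_C-\log(-F_z)\ge0.$$

Each derivative of $F_z$ has local norm $\lesssim\|e_0\|_x\le|F_z|$, and $F_C$ is tame on $K$ by (5). Thus $\psi$ and $Y$ are tame.

Let $B$ be the product of the $uu$-block of $(F'')^{-1}$ with $F_C''$. Its eigenvalues are positive. The block has determinant $F_{zz}/\det F''$, so (1) for $K$ and for $C$ gives

$$\det B=\vartheta e^{-2\psi}.$$

Put $Q=\operatorname{tr}B-d-\log\det B\ge0$. By (6),

$$\operatorname{tr}\big((F'')^{-1}(\log(-F_z))''\big)=2-\vartheta.$$

Lemma 1(a) now yields

$$\Delta\psi=d+1-\operatorname{tr}B-2+\vartheta=2\psi+(\vartheta-1-\log\vartheta)-Q.$$

Moreover $\psi_z=F_z(1-\vartheta)$, and therefore

$$|\nabla\psi|^2\ge\frac{\psi_z^2}{F_{zz}}=\frac{(1-\vartheta)^2}{\vartheta}\ge\vartheta-1-\log\vartheta\ge0.$$

Since $Y=1-e^{-\psi}$, we have

$$2Y-\Delta Y=2\big(1-(1+\psi)e^{-\psi}\big)+e^{-\psi}\big(|\nabla\psi|^2-(\vartheta-1-\log\vartheta)+Q\big).$$

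Consequently,

$$0\le2Y-\Delta Y\le\psi^2+|\nabla\psi|^2+Q.\tag{10}$$

By the strong maximum principle, either $Y>0$ or $Y\equiv0$. In the second case $E_z=1$, and $0<E\le z+\ell(u)$ forces $E=z+\ell(u)$. Then the piecewise linear function $\ell$ is smooth on $\operatorname{int}C$, hence linear. □

**Theorem 1.** *Let $K$ be the cone over the feasible polytope $P$, and let $v=0$ be the unique optimal solution.*

*(i) If $P$ is a pyramid with apex $v$, the path (2) is analytic at $\mu=0$.*

*(ii) Otherwise the path is $C^{2,\beta}$ for every $\beta<\gamma_k-1$. For $\gamma>\gamma_k$ there is no expansion of the form*

$$c^Tu(\mu)=\alpha_1\mu+\alpha_2\mu^2+O(\mu^{1+\gamma}).\tag{11}$$

*In particular, the path is not $C^{2,\beta}$ for any $\beta>\gamma_k-1$.*

*Proof.* In case (i), $F_\mu=F_C(u)-\log(z+\mu\ell(u))$ with $\ell$ linear, and Lemma 4 applies.

For (ii), note that $K_\mu$ has the form (8) with $\mu\ell$ in place of $\ell$. Its functions are $E_\mu(z,u)=E(z,\mu u)$ and $Y_\mu(z,u)=Y(z,\mu u)$. We show that $Y_\mu$ has size $\mu^{\gamma_k+o(1)}$ and then pass to the path.

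*Step 1. A pointwise estimate.* We work in the metric of $K_\mu$. Given $x=(z,u)\in\operatorname{int}K_\mu$, take $g$ and $L$ from Lemma 3 and put

$$a=z+\mu\ell(u),\qquad \eta=\min\{1,\mu g(u)/a\}.$$

We claim that at $x$,

$$0\le2Y_\mu-\Delta Y_\mu\lesssim\eta^{2-}.\tag{12}$$

The functions $Y_\mu$ are uniformly bounded and uniformly tame, so we may assume that $\eta$ is small.

The face $C\cap\ker g$ has dimension less than $k$. So $\ell$ is linear on it and agrees there with some $\ell_j$. For a sufficiently large constant $M$ we have $\ell_j-Mg\le\ell_i$ on $C$ for all $i$, as one checks on the extreme rays.

Let $F^\sharp=F_C-\log(z+\mu\ell_j)$, which is the canonical barrier of a cone containing $K_\mu$. By (9), the function

$$f=F_\mu-F^\sharp=\log\frac{z+\mu\ell_j}{E_\mu}$$

satisfies $0\le f\lesssim\eta$ on $D(x)$. It is tame, so $[f]_2\lesssim\eta^{1-}$. In terms of $f$,

$$\psi=f-\log\big(1-(z+\mu\ell_j)f_z\big).$$

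At $x$ we have $z+\mu\ell_j\lesssim a$ and $\|e_0\|_x\le n/a$. Thus $\psi$ and $|\nabla\psi|$ are $\lesssim\eta^{1-}$.

For $F^\sharp$ the matrix $B$ is the identity. Hence its eigenvalues for $F_\mu$ are $1+O(\eta^{1-})$, and $Q\lesssim\eta^{2-}$. Now (12) follows from (10).

*Step 2. The upper bound.* Fix a base point in $\operatorname{int}K_0$. For small $\mu$, the vector $\sigma$ is bounded there by continuity. At $x$, (5) gives $e^{\sigma_1}\ge\|e_0\|_x\ge1/a$. For $h\in L$ it gives

$$\|(0,h)\|_x\lesssim|h|\max\Big\{\frac1{g(u)},\frac\mu a\Big\}=\frac{\mu|h|}{a\eta}.$$

So $e^{\sigma_i}\lesssim\mu/(a\eta)$ for the last $k$ indices $i$. These do not include $i=1$, because $k<n$. Taking a geometric mean and using Lemma 1(c), we obtain

$$\eta\lesssim\mu\exp\Big(\sigma_1-\frac1k\sum_{i>n-k}\sigma_i\Big)\le\mu e^{\sqrt{1+1/k}\,|\sigma|}\lesssim\mu e^{\sqrt2\,r/\gamma_k}.$$

For $1<\gamma<\gamma_k$, the left side of the upper bound in (12) is therefore $\lesssim\eta^\gamma\lesssim\mu^\gamma e^{\theta r}$, with $\theta=\sqrt2\,\gamma/\gamma_k<\sqrt2$. By Lemma 2 and interpolation, $Y_\mu$ and all its derivatives are $\lesssim\mu^{\gamma_k-}$ on compact subsets of $\operatorname{int}K_0$.

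Since $\gamma_k>1$, the same bounds hold for

$$H_\mu(z,u)=\int_z^\infty Y_\mu(\zeta,u)\,d\zeta=\int_z^\infty Y_{\mu/\zeta}(1,u)\,d\zeta.$$

The function $E_\mu-z-H_\mu$ does not depend on $z$. By homogeneity it equals $\mu E_*(u)$ for a smooth function $E_*$. Hence, locally uniformly and with all derivatives in $x$,

$$F_\mu=F_C-\log(z+\mu E_*+H_\mu)=F_0-\frac{\mu E_*}{z}-\frac{H_\mu}{z}+O(\mu^2).\tag{13}$$

Lemma 4 now gives the positive assertion of (ii).

*Step 3. The lower bound.* We prove that for each $\varepsilon>0$,

$$Y_\mu\gtrsim\mu^{\gamma_k+3\varepsilon}\quad\text{on compact subsets of }\operatorname{int}K_0.\tag{14}$$

First let $Y$ be any positive function with $\Delta Y\le2Y$. Then $\Delta\log Y+|\nabla\log Y|^2\le2$. Multiply by $f^2$, where $f$ is Lipschitz with compact support, and integrate by parts. In $L^2$ norms, $X=\|f\nabla\log Y\|$ satisfies $X^2\le2\|f\|^2+2X\|\nabla f\|$. Thus

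$$\|f\nabla\log Y\|\le\sqrt2\,\|f\|+2\|\nabla f\|.\tag{15}$$

Choose a $k$-dimensional face $G$ on which $\ell$ is not linear. Write $u=(u_1,u_2)$ so that $G$ spans $\{u_2=0\}$; if $k=d$, the variable $u_2$ is absent. For $\nu,t\in[0,1]$, define $K_{\nu,t}$ by the inequalities

- $g_i(0,u_2)\ge0$, for the facets of $C$ containing $G$;
- $g_i(u_1,tu_2)\ge0$, for the other facets of $C$;
- $z+\nu\ell_j(u_1,tu_2)\ge0$, for all $j$.

These are proper cones of the form (8), and their defining forms are nonzero and continuous in $(\nu,t)$. Their functions $Y_{\nu,t}$ satisfy

$$Y_{\nu,t}(z,u_1,u_2)=Y(z,\nu u_1,\nu tu_2)\qquad(\nu,t>0).$$

By Lemma 5, $Y_{\nu,0}>0$ for $\nu>0$. Also, $K_{0,0}=\mathbb R_+\times G\times C_2$ for a proper cone $C_2$.

From now on, norms and integrals refer to the metric of $K_{0,0}$. There is a compactly supported Lipschitz function $f$ with $\|f\|=1$ and $\|\nabla f\|\le\varepsilon$. Indeed, by Lemma 1(b), a multiple of $\max\{e^{-\varepsilon r/2}-e^{-\varepsilon R/2},0\}$ works for large $R$.

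By (15) and the continuity of the metrics, there is $\tau>0$ such that $\operatorname{supp}f\subset\operatorname{int}K_{\nu,t}$ for $0\le\nu,t\le\tau$, and

$$\|f\nabla\log Y_{\nu,t}\|\le\sqrt2+3\varepsilon\qquad(0<\nu,t\le\tau).$$

For $0<\mu\le\nu\le\tau$, put

$$t(\nu)=\tau(\mu/\nu)^{1/(k+1)},\qquad \Lambda(\nu)=\int f^2\log Y_{\nu,t(\nu)}.$$

On $Y_{\nu,t(\nu)}$, the operator $\nu\,d/d\nu$ acts as differentiation in the direction $(0,u_1,\frac{k}{k+1}u_2)$. Because $Y$ is homogeneous of degree 0, this direction can be replaced by

$$h=\frac1{k+1}(-kz,\ u_1,\ 0).$$

By (4) for the factors $\mathbb R_+$ and $G$, we have $\|h\|_x^2=(k^2+k)/(k+1)^2=k/(k+1)$. Therefore $|\nu\Lambda'(\nu)|\le\gamma_k+3\varepsilon$.

As $\mu\downarrow0$, the value $\Lambda(\tau)$ tends to the finite number $\int f^2\log Y_{\tau,0}$. It follows that

$$\Lambda(\mu)\ge(\gamma_k+3\varepsilon)\log\mu-O(1).$$

Now $Y_{\mu,\tau}(z,u_1,u_2)=Y_\mu(z,u_1,\tau u_2)$. By Jensen's inequality, the Lebesgue integral of $Y_\mu$ over a fixed compact set $\Omega\subset\operatorname{int}K_0$ is $\gtrsim\mu^{\gamma_k+3\varepsilon}$.

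The $Y_\mu$ are nonnegative supersolutions of equations that are locally uniformly elliptic, with coefficients locally uniformly bounded in $C^1$. The weak Harnack inequality [10, Theorem 8.18] bounds the integral of such a function over a ball by a constant times its infimum on the concentric ball of half the radius. Applied along chains of balls, it gives $\int_\Omega Y_\mu\lesssim\inf_{\Omega'}Y_\mu$ for each compact $\Omega'\subset\operatorname{int}K_0$. This proves (14).

*Step 4. Passage to the path.* Let

$$\varphi(\mu)=\min_u\{c^Tu+F_\mu(1,u)\}.$$

The minimizer is $\tilde u(\mu)=\tilde u(0)+O(\mu)$, and $\tilde u(0)$ is a critical point of $c^Tu+F_C(u)$. So (13) gives

$$\varphi(\mu)=\varphi(0)-\mu E_*(\tilde u(0))-H_\mu(1,\tilde u(\mu))+O(\mu^2).\tag{16}$$

By (7), $\varphi(\mu)=\min_u\{c^Tu/\mu+F(1,u)\}+d\log\mu$. Hence

$$\varphi'(\mu)=\frac d\mu-\frac{c^Tu(\mu)}{\mu^2}.$$

Suppose that (11) holds, where we may assume $\gamma_k<\gamma\le2$. By (4), $\alpha_1=c^T\tilde u(0)=d$. Integration gives $\varphi(\mu)=\varphi(0)-\alpha_2\mu+O(\mu^\gamma)$. Since $H_\mu=o(\mu)$, comparison with (16) shows that $H_\mu(1,\tilde u(\mu))=O(\mu^\gamma)$.

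On the other hand, Lemma 5 and (14) give

$$H_\mu(1,\tilde u(\mu))\ge Y_\mu(2,\tilde u(\mu))\gtrsim\mu^{\gamma_k+3\varepsilon}.$$

This is a contradiction for small $\varepsilon$. □

The two factors of $\gamma_k$ have a geometric meaning. The number $\sqrt2$ is the decay rate associated with $\Delta-2$. The curve followed in Step 3 has length about $\sqrt{k/(k+1)}\,\log(1/\mu)$. It leads from the central point to a region where the barrier detects that a $k$-dimensional face is not a pyramid.

## 4. The general case

We return to an arbitrary problem (P) satisfying (AS). If $p=0$ or $q=0$, then $K_\mu=K_0$ and the path is analytic by Lemma 4. So let $p,q\ge1$.

Fix $z_0\in\operatorname{int}\Phi$ and scale the inequalities so that $\lambda_j(z_0)=1$. The facet forms of $\Phi$ occur among the $\lambda_j$, and every $\lambda_j$ is a convex combination of them. Let $g_0$ be the sum of all facet forms of $C$. A linear substitution $z\mapsto z+Mg_0(u)z_0$ adds $Mg_0$ to every $\ell_j$. After enlarging $M$, we may thus assume that

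$$0\le\ell_j\le Mg_0\quad\text{on }C.$$

Then $K_0\subset K_\mu$. Throughout this section we use the metric of $K_0$. The functions

$$w_\mu=F_0-F_\mu,\qquad U_\mu=e^{w_\mu}-1$$

are homogeneous of degree 0 on $\operatorname{int}K_0$, and $w_\mu$ is uniformly tame.

At a point $x=(z,u)$, let $\lambda$ be a facet form of $\Phi$ with the least value at $z$. Take $g$ from Lemma 3 with $k=2$, or $g=0$ if $q=1$. Define

$$a_1=\lambda(z),\qquad a_2=\min_{\lambda_j\ne\lambda}\lambda_j(z),\qquad b_1=g_0(u),\qquad b_2=g(u),$$

where $a_2=\infty$ if $p=1$. Finally, put

$$\rho=\frac{\mu b_1}{a_1},\qquad \delta=\frac{a_1}{a_2}+\frac{b_2}{b_1}\le2.$$

The quantity $\rho$ bounds the relative displacement of the constraints. When $\delta$ is small, $U_\mu$ turns out to be nearly linear in $\mu$.

**Lemma 6.** *(a) We have $0\le w_\mu\lesssim\rho$.*

*(b) Let $1\le t\le2$ and $V=U_{t\mu}-tU_\mu$. At points with $\rho\le2$,*

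$$[V]_2\lesssim(\rho\delta)^{1-},\qquad |2V-\Delta V|\lesssim\rho^{2-}.$$

*Proof.* (a) The map $(z,u)\mapsto(z+\mu Mg_0(u)z_0,u)$ has determinant 1 and sends $K_\mu$ into $K_0$. By (3), convexity and (5),

$$0\le w_\mu\le-\mu Mb_1F_\Phi'(z)z_0\lesssim\mu b_1/a_1.$$

(b) The estimates below hold for $\rho\le4$, so they apply to both $\mu$ and $t\mu$. By (a) and interpolation, $[w_\mu]_2\lesssim\rho^{1-}$. Equation (1) gives

$$\log\det\big(I-(F_0'')^{-1}w_\mu''\big)=-2w_\mu.$$

Hence $\Delta w_\mu=2w_\mu+O([w_\mu]_2^2)$, and so $|2U_\mu-\Delta U_\mu|\lesssim\rho^{2-}$. This proves the second estimate.

For the first, recall that the face $C\cap\ker g$ has dimension at most 1. Among the $\ell_j$ with $\lambda_j=\lambda$, choose one that is smallest on this face, and call it $\ell_*$. Enlarging $M$, we have $\ell_*-Mg\le\ell_j$ on $C$ for all these $j$. The choices of $\lambda$, $g$ and $\ell_*$ depend on $x$ but not on $\mu$. We claim that

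$$U_\mu(z',u')=\frac{\mu\ell_*(u')}{\lambda(z')}+O(\rho\,\delta^{1-})\qquad\text{for }(z',u')\in D(x).\tag{17}$$

The main term cancels in $V$, so (17) and interpolation will give the first estimate. By (a), it suffices to prove (17) for small $\delta$.

Fix a point $z_1$ of the facet $\Phi_\lambda=\Phi\cap\ker\lambda$ with $\lambda_j(z_1)\ge1$ whenever $\lambda_j\ne\lambda$. If $p=1$, take $z_1=0$. Consider the maps of determinant 1

$$T_\pm(z,u)=\Big(z+\mu\ell_*(u)z_0\pm\mu M\big(g(u)z_0+g_0(u)z_1\big),\ u\Big).$$

They satisfy

$$T_-^{-1}K_0\subset K_\mu\subset T_+^{-1}K_0.$$

For the constraints with $\lambda_j=\lambda$ this follows from the choice of $\ell_*$. For the others it follows from $0\le\ell_j,\ell_*\le Mg_0$.

At $z'+\mu\ell_*(u')z_0$, the term with the sign $\pm$ has local norm $\lesssim\mu b_2/a_1+\mu b_1/a_2=\rho\delta$, by (5). Thus (3) gives

$$w_\mu(z',u')=F_\Phi(z')-F_\Phi\big(z'+\mu\ell_*(u')z_0\big)+O(\rho\delta).\tag{18}$$

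Let $\zeta$ lie on the segment between the two arguments in (18). We show that

$$-\lambda(\zeta)F_\Phi'(\zeta)z_0=1+O(\delta^{1-}).\tag{19}$$

For $p=1$ this holds without error. For $p\ge2$, use the coordinates $\pi\zeta=\zeta-\lambda(\zeta)z_0$ and $\lambda(\zeta)$. In them, $\Phi$ is given by

$$\lambda(\zeta)\ge0,\qquad \lambda_j(\pi\zeta)+\lambda(\zeta)\ge0\quad(\lambda_j\ne\lambda).$$

On our segment $\lambda(\zeta)\lesssim a_1$, and $\lambda_j(\pi\zeta)\gtrsim a_2$ for $\lambda_j\ne\lambda$ because $\delta$ is small. Apply part (a), with $\mu=1$, to the cone $\Phi$ and its face $\Phi_\lambda$. With the barriers normalized in these coordinates, it gives

$$0\le F_{\Phi_\lambda}(\pi\zeta)-\log\lambda(\zeta)-F_\Phi(\zeta)\lesssim\delta.$$

The same bound holds on the ellipsoid $D(\zeta)$ of $\Phi_\lambda\times\mathbb R_+$, in whose local norm $\lambda(\zeta)z_0$ is a unit vector. Interpolation yields (19).

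Integrating (19) along the segment turns (18) into

$$w_\mu(z',u')=\log\Big(1+\frac{\mu\ell_*(u')}{\lambda(z')}\Big)+O(\rho\,\delta^{1-}).$$

This proves (17). □

**Theorem 2.** *(i) For every proper polyhedral cone $K$ and every problem (P) satisfying (AS), the path (2) is $C^{1,\beta}$ for all $\beta<2/\sqrt3-1$.*

*(ii) Let $d\ge2$, and consider*

$$\min\{\,u_1+\dots+u_d\mid0\le u_i\le z\le1,\ i=1,\dots,d\,\},$$

*with $K$ the cone over the feasible set. The coordinate $z(\mu)$ is not $C^{1,\beta}$ for any $\beta>2/\sqrt3-1$. In particular, $z''(\mu)$ is unbounded as $\mu\downarrow0$.*

*Proof.* (i) Fix $1<\gamma<2/\sqrt3$. Where $\rho\le2$, Lemma 6 gives

$$|2V-\Delta V|\lesssim\min\{\rho^2,\rho\delta\}^{1-}\lesssim(\rho^2\delta)^{\gamma/2}.$$

Here we used $\min\{\rho^2,\rho\delta\}\le(\rho^2\delta)^{2/3}$ and $\gamma/2<2/3$.

Put $\hat\rho=\mu g_0(u)\sum_j1/\lambda_j(z)$. Then $\rho\le\hat\rho\lesssim\rho$, and $\log\hat\rho$ is tame. Take a smooth function $\chi$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$, and let $f=\chi(\hat\rho)V$. This function is bounded and tame. The terms of $\Delta f$ containing derivatives of $\chi$ occur only where $1\lesssim\rho\le2$, and there they are $\lesssim\delta^{1-}$. Therefore

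$$|2f-\Delta f|\lesssim(\rho^2\delta)^{\gamma/2}\quad\text{on all of }\operatorname{int}K_0.\tag{20}$$

The matrix $F_0''$ is block diagonal. Let $e^{2\xi_1}\ge e^{2\xi_2}$ be the two largest eigenvalues of $F_\Phi''$, and let $e^{2\omega_1}\le e^{2\omega_2}$ be the two smallest eigenvalues of $F_C''$.

Any two distinct forms $\lambda_j$ are linearly independent, so (5) gives $1/a_i\lesssim e^{\xi_i}$ for $i=1,2$. The identity $\|u\|_u^2=q$ gives $b_1\lesssim e^{-\omega_1}$. Lemma 3 and (5) give $b_2\lesssim e^{-\omega_2}$. Hence, by Lemma 1(c),

$$\rho^2\delta=\mu^2\Big(\frac{b_1^2}{a_1a_2}+\frac{b_1b_2}{a_1^2}\Big)\lesssim\mu^2\big(e^{\xi_1+\xi_2-2\omega_1}+e^{2\xi_1-\omega_1-\omega_2}\big)\lesssim\mu^2e^{\sqrt6\,r}.$$

The first summand is absent if $p=1$, and the second is absent if $q=1$.

Since $\gamma\sqrt6/2<\sqrt2$, Lemma 2 applies to (20). On any compact subset of $\operatorname{int}K_0$ we have $f=V$ for small $\mu$, so $V$ has $L^2$ norm $\lesssim\mu^\gamma$ there. As $\gamma<2/\sqrt3$ is arbitrary, interpolation gives the same bound for $V$ and every derivative. Thus

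$$\frac{U_{t\mu}}{t\mu}-\frac{U_\mu}{\mu}=O(\mu^{\gamma-1})\qquad(1\le t\le2),$$

locally uniformly and with all derivatives in $x$.

Summing over dyadic intervals, we obtain a smooth function $U_*$ with $U_\mu=\mu U_*+O(\mu^\gamma)$ in the same sense. Then

$$F_\mu=F_0-\log(1+U_\mu)=F_0-\mu U_*+O(\mu^\gamma),$$

and Lemma 4 proves (i).

(ii) Let $F^\square(z,u)$ be the canonical barrier of the cone over $[0,1]^d$. Let $u^\square(\nu)$ be the central path on this cube for $c=(1,\dots,1)$. Theorem 1 applies to it with $k=2$.

The cone $K$ is the product of the cone over the cube with $\mathbb R_+$. So our path minimizes

$$c^Tu+\mu F^\square(z,u)-\mu\log(1-z).$$

By homogeneity, $u(\mu)=z(\mu)u^\square(\nu)$ with $\nu=\mu/z(\mu)$. The optimality conditions and the first identity in (4) give

$$\frac{c^Tu^\square(\nu)}{\nu}=d+1-\frac{z(\mu)}{1-z(\mu)}.\tag{21}$$

The limit $z(0)$ minimizes $-\log z-\log(1-z)$, so $z(0)=1/2$.

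Suppose that $z(\mu)$ is $C^{1,\beta}$. Then $z(\mu)=1/2+\alpha\mu+O(\mu^{1+\beta})$ and $\mu=\nu/2+O(\nu^2)$, and $\nu$ takes all small positive values. By (21),

$$c^Tu^\square(\nu)=d\nu+\alpha'\nu^2+O(\nu^{2+\beta})$$

for some $\alpha'$. Theorem 1 excludes this when $1+\beta>\gamma_2=2/\sqrt3$. □

Both upper bounds combine Lemma 2 with the eigenvalue estimate of Lemma 1(c). At a vertex, the distinguished direction $e_0$ also provides the nonnegative supersolution $Y$. Its sign rules out cancellation, which is why Theorem 1 gives the exponent of each instance. For a general optimal face we obtain the worst-case exponent.

## 5. Conclusion

For canonical barriers of polyhedral cones, the existence of a limiting first derivative [1, 24] remains true under (AS). The existence of limiting higher derivatives [13] and analyticity [14, 15, 22, 23] both fail. On a polygon other than a triangle, with a unique optimum, the critical order of smoothness is $1+2/\sqrt3$. This number is irrational, so the path has no convergent Puiseux expansion. In contrast with semidefinite programming [3], no substitution $\mu=t^N$ with a positive integer $N$ makes it analytic.

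The loss of regularity comes from the barrier, as a comparison with the universal barrier $F(x)=\log\int_{K^*}e^{-s^Tx}ds$ shows. Triangulating $K^*$ expresses its exponential as a positive combination of reciprocals of products of $n$ independent facet forms. At most $q$ forms in each product vanish on $\Phi$, so $\mu^qe^{F(z,\mu u)}$ is analytic at $\mu=0$. The universal barrier also satisfies (3), so the continuity argument of Section 2 identifies the limit of $F_\mu$ with the universal barrier of $K_0$. The proof of Lemma 4 then gives an analytic path.

Two questions remain open. One is whether the Hölder classes in Theorems 1 and 2 are attained at the critical exponents. The other is the exponent of each individual instance outside the setting of Theorem 1.
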